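# A short proof of entry deterrence through antibiotic conservation under Bertrand competition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mazzoleni and Virk (2025) show that an antibiotic monopolist facing costly entry and price competition keeps its rival out, and that any distortion needed to do so is a cut in output. Their model has two periods and linear demand. Own-resistance exceeds cross-resistance, which is nonnegative, and is less than twice the slope of inverse demand. This note gives a shorter proof under the same assumptions. The incumbent's monopoly profit is a positive multiple of the entrant's limit-pricing profit plus a term that falls with output. Conservation follows directly, with no separate cases for the degree of cross-resistance.

*Keywords:* Entry deterrence, Antibiotic resistance, Bertrand competition, Limit pricing

## 1. Introduction

The effectiveness of an antibiotic is a resource that declines with use (Tisdell, 1982). A patent holder has reason to conserve it only so far as it expects to collect the future returns, and those returns depend on the drugs that may later compete with its own (Laxminarayan, 2002).

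Several papers study the resulting strategic problem. Herrmann et al. (2013) consider an innovator whose drug shares a pool of effectiveness with an existing one. Mazzoleni (2025) considers an incumbent that expects Cournot competition after entry, and finds that deterrence may call for either conservation or depletion. Jia and Ma (2026) treat resistance as a rise in future cost and obtain deterrence through lower sales, also under Cournot competition.

Mazzoleni and Virk (2025), henceforth MV, put Bertrand competition into the two-period linear model of Mazzoleni (2025). Under the restrictions on resistance stated in Section 2, they prove that deterrence is at least as profitable as accommodation. Their main theorem says that, when the monopoly output would attract entry, the best way to deter it is to produce less. The difficulty is that a large output may also deter entry, by spoiling the rival's market.

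To exclude that option, MV derive the entrant's profit in two pricing regimes, join the regimes smoothly and locate the peak. They then treat zero and positive cross-resistance separately. In the second case they compare the distances from the monopoly output to the two outputs at which the entrant breaks even. This step uses an inequality on the position of those outputs around the peak, which is stated there without proof.

This note replaces these steps with one identity. The incumbent's two-period monopoly profit equals the profit from selling its total output in a single period, plus a positive multiple of what the entrant would earn at the limit price. Raising first-period output always lowers the first term. Deterrence caps the second term, and the lowest break-even output already reaches the cap. Hence no larger deterring output can do as well.

The model and the results are those of MV, and the analysis of the pricing subgame is the textbook one. The contribution is the identity and the proof based on it, a comparison in the familiar spirit of a Lagrange multiplier argument. Section 2 gives complete proofs, using no result of MV. Section 3 concludes.

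## 2. Optimal deterrence across entry costs and degrees of cross-resistance

An incumbent (I) sells $X\ge0$ in period 1 at the price $\alpha-\beta X$, where $\beta>0$. A rival (E) sees $X$ and may pay $R\ge 0$ to enter in period 2. If the firms then sell $x$ and $y$, inverse demands are
$$
p_I=\alpha-\theta X-\beta(x+y),\qquad p_E=\alpha-\phi X-\beta(x+y).
$$
Here $\theta$ measures own-resistance and $\phi$ cross-resistance. Each firm has constant marginal cost $c<\alpha$, and there is no discounting. Write $a=\alpha-c$. The following hypotheses, which are those of MV's theorems, hold throughout.

**Assumption 1.** $0<\theta<2\beta$.

**Assumption 2.** $0\le\phi<\theta$.

### 2.1. The Monopoly Problem

The one-period profit $\Pi_1(Q)=(a-\beta Q)Q$ peaks at $X_S=a/(2\beta)$, with value $S=a^2/(4\beta)$. Without entry, the incumbent sells
$$
x=\frac{a-\theta X}{2\beta}\tag{1}
$$
in period 2, and its total profit is
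$$
\begin{aligned}
\Pi^M(X)&=(a-\beta X)X+(a-\theta X-\beta x)x\\
&=S+\frac{2\beta-\theta}{4\beta}\,X\bigl(2a-(2\beta+\theta)X\bigr).
\end{aligned}\tag{2}
$$
By Assumption 1, this rises strictly from $\Pi^M(0)=S$ to its unique maximum at
$$
X_M=\frac{a}{2\beta+\theta}<\frac{a}{2\theta}.
$$

As in MV, formulas (1) and (2) are used for all $X$. When $X>a/\theta$ the incumbent would in fact sell nothing in period 2, so (2) overstates its profit. This does not affect the results, because the best deterring output found below lies in $[0,X_M]$, where (2) is exact.

### 2.2. Price Competition after Entry

The entrant's quality advantage is $\Delta=(\theta-\phi)X$. The firms choose mark-ups $m_I$ and $m_E$ over marginal cost. We use the usual conventions, which give the outcome studied by MV: strategies are pure, mark-ups are nonnegative, and indifferent buyers choose the entrant. (On dispensing with such a tie rule, see Blume, 2003.)

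Thus, if $m_E\le m_I+\Delta$, the entrant takes the market and sells $(a-\phi X-m_E)_+/\beta$, where $z_+=\max\{z,0\}$. Otherwise the incumbent takes it and sells $(a-\theta X-m_I)_+/\beta$. Define
$$
L(X)=\frac{(\theta-\phi)X(a-\theta X)}{\beta}.
$$
For $X\le a/\theta$, this is the entrant's profit at the limit price $c+\Delta$.

**Lemma 1.** *For every $X\ge0$ the pricing game has an equilibrium. In every equilibrium the incumbent earns zero and the entrant earns the same gross profit $\pi_E(X)$, which satisfies*
$$
\pi_E(X)\ge L(X),\qquad\text{with equality if } X\le a/(2\theta).\tag{3}
$$

**Proof.** Any mark-up in $[0,\Delta]$ wins the market, so the entrant can secure
$$
\pi_E(X)=\max_{0\le m\le\Delta}\ m\,(a-\phi X-m)_+/\beta .
$$
A maximizer, paired with $m_I=0$, is an equilibrium. In no equilibrium does the incumbent earn a positive profit, since the entrant would gain by taking its sales at $m_E=m_I+\Delta$. Nor does the entrant make sales at $m_E>\Delta$, since the incumbent would gain by choosing $0<m_I<m_E-\Delta$. The entrant therefore earns exactly $\pi_E(X)$.

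Taking $m=\Delta$ gives $\pi_E(X)\ge L(X)$. If $2\theta X\le a$, then $2\Delta\le a-\phi X$. The maximand then increases on $[0,\Delta]$, and equality holds. ∎

### 2.3. The Rival's Decision

As in MV, the rival enters exactly when $\pi_E(X)>R$. We say that $X$ *accommodates* entry in that case and *deters* it otherwise.

On $[0,X_M]$, Lemma 1 gives $\pi_E=L$. Since $X_M<a/(2\theta)$, this function rises strictly and continuously from $0$ to
$$
\overline R=L(X_M)=\frac{2(\theta-\phi)a^2}{(2\beta+\theta)^2}.
$$
So $X_M$ deters entry if and only if $R\ge\overline R$. If $R<\overline R$, the smallest solution $X_L=X_L(R)$ of $\pi_E(X)=R$ deters entry and satisfies
$$
X_L<X_M,\qquad L(X_L)=R.\tag{4}
$$

### 2.4. Deterrence versus Accommodation

The incumbent earns $\Pi^M(X)$ if $X$ deters entry. By Lemma 1 it earns $\Pi_1(X)$ otherwise. Let $\Pi_D^*(R)$ and $\Pi_A^*(R)$ be the suprema of its profit over deterring and accommodating outputs, with $\sup\emptyset=-\infty$.

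**Theorem 1** (MV, Theorem 1). *Under Assumptions 1 and 2, $\Pi_D^*(R)\ge\Pi_A^*(R)$ for every $R\ge0$. The inequality is strict if $R>0$.*

**Proof.** Accommodation yields at most $S$, while $X=0$ deters entry and yields $S$. If $R>0$, a small enough positive output also deters entry and yields more than $S$. ∎

### 2.5. The Best Deterring Output

**Theorem 2** (MV, Theorem 2). *Under Assumptions 1 and 2, suppose that $X_M$ does not deter entry, that is, $0\le R<\overline R$. Then $X_L(R)<X_M$ is the unique most profitable deterring output.*

**Proof.** With $x$ as in (1), the first line of (2) rearranges to
$$
\Pi^M(X)=\Pi_1(X+x)+(2\beta-\theta)Xx .
$$
By (1), $X+x=X_S+\bigl(1-\frac{\theta}{2\beta}\bigr)X$ and $L(X)=2(\theta-\phi)Xx$. Hence
$$
\boxed{\ \Pi^M(X)=\Pi_1\!\Bigl(X_S+\bigl(1-\tfrac{\theta}{2\beta}\bigr)X\Bigr)+\frac{2\beta-\theta}{2(\theta-\phi)}\,L(X).\ }\tag{5}
$$
The first term is strictly decreasing in $X\ge0$, because its argument starts at the peak of $\Pi_1$ and moves to the right. The coefficient of $L$ is positive.

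If $X>X_L$ deters entry, then (3) and (4) give
$$
L(X)\le\pi_E(X)\le R=L(X_L),
$$
so $\Pi^M(X)<\Pi^M(X_L)$ by (5). If $X<X_L$, the same conclusion holds because $\Pi^M$ is strictly increasing on $[0,X_M]$. ∎

### 2.6. Equilibrium Outcomes

The two theorems determine the incumbent's equilibrium output at every entry cost.

**Proposition 1** (cf. MV, Proposition 1). *Under Assumptions 1 and 2, with the pricing and entry conventions above, the subgame perfect outcomes are as follows.*

1. *If $R\ge\overline R$, the incumbent produces $X_M$ and entry is blockaded.*
2. *If $0<R<\overline R$, the incumbent deters entry by producing*
$$
X_L(R)=\frac{1}{2\theta}\left(a-\sqrt{a^2-\frac{4\beta\theta R}{\theta-\phi}}\right)<X_M .
$$
3. *If $R=0$, the incumbent either accommodates entry with $X_S>X_M$ or deters it with $X=0$. Both choices yield $S$.*

**Proof.** If $R>0$, Theorem 1 rules out accommodation. In case 1 the unconstrained optimum $X_M$ deters entry. In case 2 Theorem 2 applies, and the formula is the smaller root of $L(X)=R$.

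If $R=0$, Theorem 2 shows that the unique best deterring output is $X_L(0)=0$, which yields $S$. Also $\theta X_S<a$, so $\pi_E(X_S)\ge L(X_S)>0$. Thus $X_S$ accommodates entry. It yields $S$, and every other accommodating output yields less. ∎

MV list only accommodation in case 3, but they note the incumbent's indifference when proving their first theorem.

As an illustration, take their parameter values $\alpha=10$, $\beta=\theta=c=2$ and $\phi=1/2$. Then $L(X)=6X-\tfrac32X^2$, and (5) reads
$$
\Pi^M(X)=8-\tfrac12X^2+\tfrac23L(X).
$$
Here $X_M=4/3$ and $\overline R=16/3$. At $R=5$ the incumbent cuts output to $2-\sqrt{2/3}\approx1.18$.

## 3. Conclusions

The conservation theorem of MV follows from identity (5) and from the entrant's option to charge the limit price. The proof does not need the output at which the entrant switches to monopoly pricing, the shape of its profit beyond that point, or the upper break-even output. It does not even need to know whether large outputs can deter entry, which is why $\phi=0$ and $\phi>0$ are handled together.

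The identity also explains why cross-resistance, within the range $0\le\phi<\theta$, cannot reverse the direction of deterrence as it can in the Cournot model of Mazzoleni (2025). The entrant's limit-pricing profit is proportional to $Xx$, and so is the incumbent's gain from spreading its sales over two periods. Cross-resistance changes only the ratio between the two. This proportionality uses linear demand, and no claim is made here for other demand systems.
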